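# Optimal Pulse Discretizations for Quantum Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm for quantum optimal control must restrict the control function to finitely many parameters. We determine how many are needed. Consider a Schrödinger equation with one control, operators of norm at most one, duration $T$ and energy penalty $\alpha\in[2/T,1]$. The smallest linear space of pulses that contains an $\epsilon$-optimal control for every such system has dimension $\Theta(T/\sqrt\alpha)$ for small fixed $\epsilon$. At high precision the dimension is $\Theta((T/\sqrt\alpha)\log(1/\epsilon))$. These bounds do not depend on the number of qubits and require no smoothness or nondegeneracy assumption. We also prove that every stationary control at least as good as the zero control is analytic in a strip of half-width asymptotic to $\frac\pi4\sqrt\alpha$, and that this constant is sharp.

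## 1 Introduction

Quantum optimal control (QOC) designs an external field that steers a quantum system. We use the formulation of Li and Wang [1]. The state obeys

$$i\partial_t|\psi\rangle=(H_0-u(t)\mu)|\psi\rangle,\qquad |\psi(0)\rangle=|\psi_0\rangle, \tag{1}$$

and the real control $u\in L^2[0,T]$ is chosen to maximize

$$J(u)=J_1(u)-\alpha\int_0^Tu(t)^2\,dt,\qquad J_1(u)=\langle\psi(T)|O|\psi(T)\rangle. \tag{2}$$

A *system* consists of a unit vector $\psi_0$ and Hermitian matrices $H_0,\mu,O$ of norm at most one, on any number of qubits. As in [1], we assume $\alpha\ge2/T$.

Numerical methods replace $L^2[0,T]$ by the span of $N$ functions, such as steps [2], sinusoids [3] or hat functions [1]. In the quantum algorithm of [1], $N$ is the number of registers used for gradient estimation. That work takes $N=\mathcal O(T^{3/2}\epsilon^{-1/2})$ when the optimal control is assumed to be $C^2$, and $N=\widetilde{\mathcal O}(T)$ when it is assumed to be smooth. The optimal control is the unknown, however, and its regularity is dictated by (1) and (2). This raises the following problem.

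**Problem 1.1.** Call a linear space $\mathcal V\subset L^2[0,T]$ *$\epsilon$-universal* if every system satisfies
$$\max_{v\in\mathcal V}J(v)\ge\max_{u\in L^2}J(u)-\epsilon .$$
Determine the least dimension $N_*(T,\alpha,\epsilon)$ of such a space.

One might expect about $T$ parameters to suffice. All transition frequencies of $H_0$ are at most $2$, and an optimal control has root-mean-square amplitude at most $1$. This expectation fails in every basis.

**Main Contributions.** The following theorem collects the upper and lower bounds.

**Theorem 1.2** (Summarizing Theorems 3.3, 4.2 and 5.3). *There are absolute constants $c,C,\epsilon_0,T_0>0$ such that, for $T\ge T_0$, $2/T\le\alpha\le1$ and $0<\epsilon\le\epsilon_0$,*
$$c\,\frac{T}{\sqrt\alpha}\;\le\;N_*(T,\alpha,\epsilon)\;\le\;C\,\frac{T}{\sqrt\alpha}\,\min\Big\{\epsilon^{-2/3},\ \log\frac T\epsilon\Big\}.$$
*If $\epsilon\le T^{-C}$, then*
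$$N_*(T,\alpha,\epsilon)=\Theta\Big(\frac{T}{\sqrt\alpha}\log\frac1\epsilon\Big).$$

The time scale $\sqrt\alpha$ has a simple origin. A fixed rotation performed in time $w$ incurs a penalty of order $\alpha/w$, while the drift disturbs it by order $w$. The two balance at $w=\sqrt\alpha$.

Three further results describe this scale.

- Every stationary control with $J(u)\ge-1$ satisfies $|u(t+iy)|\le\Omega/\cos(\Omega y)$, where $\Omega=2+2/\sqrt\alpha$ (Theorem 3.1). One qubit shows that $\Omega$ is asymptotically optimal (Section 6).
- A hyperbolic secant of width $\Theta(\sqrt\alpha)$, centered at any prescribed time, is the unique global optimum for an ensemble of two-level atoms with bounded detunings (Lemma 5.1).
- The lower bounds are a cost of linearity. A universal list of pulses can be indexed by only $T(T/\epsilon)^{o(1)}$ bits (Proposition 3.4).

| Space of controls | Assumption on the optimum | Parameters |
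|---|---|---|
| Hat functions [1] | $C^2$, nondegenerate | $\mathcal O(T^{3/2}\epsilon^{-1/2})$ |
| High-order elements [1] | smooth on a unit time scale | $\widetilde{\mathcal O}(T)$ |
| Hat functions (here) | none | $\mathcal O(T^{3/2}\epsilon^{-1/4})$ |
| Polynomials (here) | none | $\mathcal O(T^{3/2}\log(T/\epsilon))$ |
| Any linear space (here) | none | $\Omega(T^{3/2})$ |
| Any linear space, $\epsilon\le T^{-C}$ (here) | none | $\Omega(T^{3/2}\log(1/\epsilon))$ |

*Table 1: Parameter counts at $\alpha=2/T$. Our $\epsilon$ is the loss in $J$. The first row also bounds the distance to the maximizer, with a system-dependent constant.*

Between constant and high precision, our bounds differ by a factor $\mathcal O(\log T)$. The lower bounds concern spaces chosen before the system is known. They are not lower bounds on running time.

**Related work.** Lloyd and Montangero [4] and Müller et al. [5] relate the information in a pulse to the dimension of the reachable set of states; see [6] for a recent review. That dimension can be exponential in the number of qubits. Zuyev, Feng and Benner [7] estimate linear widths of reachable states, whereas we approximate optimal controls. Convergence theorems for spectral discretizations, such as [8], assume smoothness and coercivity at the optimum. We know of no earlier matching bounds that hold uniformly over systems.

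Several ingredients are classical. The Pontryagin equations give qualitative analyticity, and one-qubit extremals are elliptic functions [9]. Layers of width $\sqrt\alpha$ occur in cheap control [10]. The hyperbolic secant is the transparent pulse of McCall and Hahn [11], and Epstein [12] studied pulse energy through inverse scattering. We certify optimality by completing a square, as Bogomol'nyi did [13]. Lemma 3.2 is a normal-form version of the integration by parts in [14].

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|_p$ for the $L^p[0,T]$ norm and $\|\cdot\|_{\rm tr}$ for the trace norm. The propagator of (1) is $U_u(t)$, and $U_u=U_u(T)$. The pulse area is $\theta_u(t)=\int_0^tu$. The Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$.

## 2 Preliminaries

### 2.1 Stationary controls

Duhamel's formula gives
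$$|J_1(u)-J_1(v)|\le2\|U_u-U_v\|\le2\|u-v\|_1. \tag{3}$$
We have $J(0)\ge-1$, and
$$J(u)\ge-1\quad\Longrightarrow\quad\|u\|_2^2\le2/\alpha\le T. \tag{4}$$
A maximizer exists because $J_1$ is weakly continuous on this ball.

Put $H(t)=H_0-u(t)\mu$ and
$$M(t)=U_u(t)\;i\big[\,|\psi_0\rangle\langle\psi_0|,\ U_u^\dagger OU_u\big]\;U_u(t)^\dagger .$$
This matrix is Hermitian, and $\|M(t)\|_{\rm tr}\le2$. First-order perturbation theory shows that the $L^2$ gradient of $J_1$ is $\operatorname{Tr}(M(t)\mu)$. A stationary control therefore satisfies
$$\dot M=-i[H_0-u\mu,M],\qquad 2\alpha u=\operatorname{Tr}(M\mu). \tag{5}$$
Differentiation gives $2\alpha\dot u=\operatorname{Tr}(M\,i[H_0,\mu])$ and $\frac d{dt}\operatorname{Tr}(MH_0)=u\operatorname{Tr}(M\,i[H_0,\mu])$. Hence
$$\alpha u^2-\operatorname{Tr}(MH_0)\ \text{ is constant.} \tag{6}$$
One more derivative gives $2\alpha\ddot u=\operatorname{Tr}(M\,i[H,i[H_0,\mu]])$, so
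$$|\ddot u|\le4(1+|u|)/\alpha. \tag{7}$$

### 2.2 Operations on systems

The definition of $N_*$ makes sense for all $T,\alpha>0$, and the next lemma uses it in that generality.

**Lemma 2.1.**

(a) *An $\epsilon$-universal space is also $\epsilon$-universal for systems on separable Hilbert spaces.*

(b) *Let $U_u^p$ be the propagators of a measurable family of systems, let $\xi_p,\xi_p'$ be unit vectors, and let $\nu$ be a complex measure of total variation $\|\nu\|\le1$. Then $\operatorname{Re}\int\langle\xi_p'|U_u^p|\xi_p\rangle\,d\nu(p)$ is the function $J_1$ of a system as in (a).*

(c) *For $\lambda\ge1$, we have $N_*(\lambda T,\lambda\alpha,\epsilon)\ge N_*(T,\alpha,\epsilon)$. If the bounds on $\|H_0\|$ and $\|\mu\|$ are relaxed to $\lambda$, the least dimension in Problem 1.1 becomes $N_*(\lambda T,\alpha/\lambda,\epsilon)$.*

*Proof.* (a) Compress the operators to increasing subspaces of dimension $2^n$ that contain $\psi_0$ and have dense union. Expand $U_u\psi_0$ in words in $H_0$ and $\mu$. The coefficients of the words of length $r$ have absolute sum at most $(T+\|u\|_1)^r/r!$, and each compressed word converges strongly. Thus the objectives converge uniformly on $\{\|u\|_2^2\le2/\alpha\}$. Both maximizations can be restricted to this ball.

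(b) Add an uncoupled level $e_p$ of energy zero to each block, and take the direct integral with weight $|\nu|/\|\nu\|$. Write $d\nu=e^{i\phi_p}d|\nu|$. In block $p$, use the initial state $(\xi_p+e_p)/\sqrt2$ and the observable $\|\nu\|(e^{i\phi_p}|e_p\rangle\langle\xi_p'|+\text{h.c.})$.

(c) For the first claim, replace $(H_0,\mu,u(t))$ by $(H_0/\lambda,\mu,u(t/\lambda)/\lambda)$. For the second, replace it by $(H_0/\lambda,\mu/\lambda,u(t/\lambda))$. ∎

### 2.3 Approximation and covering bounds

We use four standard results.

- **Chebyshev approximation** [15, Theorem 8.2]. Suppose $f$ is analytic and bounded by $B$ inside the Bernstein ellipse of parameter $\varrho>1$. Then a polynomial of degree $N$ approximates $f$ on $[-1,1]$ with uniform error at most $2B\varrho^{-N}/(\varrho-1)$.
- **Sudakov's inequality** [16]. If $A$ is a Hilbert–Schmidt operator, the image of the unit ball is covered by $\exp(C\|A\|_{\rm HS}^2/\zeta^2)$ balls of radius $\zeta$.
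- **Birman–Solomyak bound** [17]. The set $\{t\mapsto\int_0^tx:\ \|x\|_{L^2[0,1]}\le a\}$ is covered by $\exp(Ca/\beta)$ balls of radius $\beta$ in the uniform norm.
- **Varshamov–Gilbert bound** [18]. There are at least $e^{m/8}$ words in $\{0,1\}^m$ with pairwise Hamming distance at least $m/4$.

## 3 Regularity and approximation error

### 3.1 Analyticity of stationary controls

The second equation of (5) only gives $|u|\le1/\alpha$. The conservation law (6) improves this to order $\alpha^{-1/2}$, and it remains valid at complex times.

**Theorem 3.1.** *Let $u$ be stationary with $J(u)\ge-1$, and put $\Omega=2+2/\sqrt\alpha$. Then $u$ extends holomorphically to the strip $|\operatorname{Im}z|<\pi/(2\Omega)$, where*
$$|u(t+iy)|\le\frac{\Omega}{\cos(\Omega y)}. \tag{8}$$

*Proof.* Eliminating $u$ turns (5) into an autonomous polynomial equation for $M$. The real flow preserves $\|M\|_{\rm tr}$. Thus $M$ extends to all real times, and local existence extends it to a strip around the real axis.

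Fix a real $t$ and take $y\ge0$ within a strip of holomorphy. Then $M(t+iy)=GM(t)G^{-1}$, where $\partial_yG=H(t+iy)G$ and $G(0)=\mathbb 1$. Set
$$r(y)=\int_0^y\big(1+|u(t+is)|\big)\,ds.$$
We have $\|G^{\pm1}\|\le e^r$, so $A=G^\dagger G$ has spectrum in $[e^{-2r},e^{2r}]$. For every unit vector $a$,
$$\big\|G|a\rangle\langle a|G^{-1}\big\|_{\rm tr}=\sqrt{\langle a|A|a\rangle\langle a|A^{-1}|a\rangle}\le\tfrac12\langle a|A+A^{-1}|a\rangle\le\cosh2r .$$
The spectral decomposition of $M(t)$ now gives $\|M(t+iy)\|_{\rm tr}\le2\cosh2r$.

By (4), there is a real time at which $|u|\le1$. Comparing (6) at that time and at $t+iy$ yields
$$\alpha|u(t+iy)|^2\le\alpha+2+2\cosh2r=\alpha+4\cosh^2r .$$
Therefore $r'=1+|u|\le\Omega\cosh r$. Integration gives $\cosh r\le1/\cos(\Omega y)$ for $y<\pi/(2\Omega)$, which implies (8). Negative $y$ is treated in the same way.

These bounds control $M$ uniformly on any strip of holomorphy with half-width below $\pi/(2\Omega)$. Local existence then extends $M$ to a wider strip. The maximal half-width is thus at least $\pi/(2\Omega)$. ∎

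### 3.2 Removing the fast part of a control

**Lemma 3.2.** *Let $u=v+w$. Suppose $K(t)$ is Hermitian, absolutely continuous, and satisfies $\dot K+i[H_0,K]=w\mu+R$. Then*
$$\|U_u-U_v\|\le\|K(0)\|+\|K(T)\|+\int_0^T\Big((|v|+|w|)\,\|[\mu,K]\|+\|R\|\Big)dt .$$

*Proof.* Put $V=e^{-iK}$ and $\mathcal D=\partial_t+i[H_0,\cdot\,]$. Then
$$\frac d{dt}\big(U_v(t)^\dagger VU_u(t)\big)=U_v(t)^\dagger\big(\mathcal DV+iwV\mu-iv[\mu,V]\big)U_u(t).$$
Since $\mathcal D$ is a derivation,
$$\mathcal DV=-i\int_0^1e^{-isK}(w\mu+R)\,e^{-i(1-s)K}ds .$$
For $0\le s\le1$ we have $\|[\mu,e^{-isK}]\|\le\|[\mu,K]\|$. The first derivative above is therefore bounded in norm by the stated integrand. Integrate, and use $\|V-\mathbb 1\|\le\|K\|$ at both endpoints. ∎

### 3.3 Proof of the upper bounds

**Theorem 3.3.** *Let $2/T\le\alpha\le1$ and $0<\epsilon\le1$. Each of the following spaces is $\epsilon$-universal.*

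(a) *The polynomials of degree at most $N$, for $N\ge C\,T\alpha^{-1/2}\log(T/\epsilon)$.*

(b) *The span of $\cos(\pi jt/T)$, $0\le j<N$, for $N\ge C\,T\alpha^{-1/2}\epsilon^{-2/3}$.*

(c) *The continuous piecewise-linear functions on $N$ equal intervals, for $N\ge T\,(2T/(\alpha\epsilon))^{1/4}$.*

*Proof.* Let $u$ be a maximizer.

(a) By (8), $|u|\le2\Omega$ when $|\operatorname{Im}z|\le1/\Omega$. This strip contains the Bernstein ellipse of $[0,T]$ with parameter $1+2/(\Omega T)$. Some polynomial $v$ of degree $N$ therefore satisfies
$$\|u-v\|_\infty\le2\Omega^2T\,e^{-N/(\Omega T)}.$$
When this is at most one, (3) and (4) give $J(u)-J(v)\le CT\|u-v\|_\infty$. The claim follows because $\Omega\le4/\sqrt\alpha\le4\sqrt T$.

In the other two parts, let $v$ be the orthogonal projection of $u$ onto the space, and put $w=u-v$. Projection decreases the penalty, so
$$J(u)-J(v)\le2\|U_u-U_v\|.$$
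Define $\mu_0=\mu$ and $\mu_{k+1}=-i[H_0,\mu_k]$. These matrices are Hermitian, with $\|\mu_k\|\le2^k$.

(b) Put $h=T/(\pi N)\le1/4$. Let $w_k$ be the $k$-th termwise antiderivative of the cosine series of $w=w_0$. Then $\|w_k\|_2\le h^k\|w\|_2$. For odd $k$, $w_k$ vanishes at both endpoints, and for even $k$ it has mean zero. So for $k\ge1$ it vanishes somewhere, and
$$\|w_k\|_\infty^2\le2\|w_k\|_2\|w_{k-1}\|_2\le2h^{2k-1}\|w\|_2^2 .$$

The series $K=\sum_{k\ge1}w_k\mu_{k-1}$ converges uniformly, and its derivative converges in $L^2$. By telescoping, it satisfies the hypothesis of Lemma 3.2 with $R=0$. Its first term commutes with $\mu$ and vanishes at the endpoints. Summing over $k\ge2$ gives
$$\|U_u-U_v\|\le C\big(h^{3/2}\|u\|_2+h^2\|u\|_2^2\big).$$
By (4), this is at most $\epsilon/2$ when $h\le c\sqrt\alpha\,\epsilon^{2/3}$.

(c) Put $\delta=T/N$, $w_1(t)=\int_0^tw$ and $w_2(t)=\int_0^t(t-s)w(s)\,ds$. The function $w$ is orthogonal to $1$ and to every $(j\delta-s)_+$. Hence $w_1(T)=0$, and $w_2$ vanishes at every node.

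Apply the Dirichlet Poincaré inequality on each interval, first to $w_2$ and then to the interpolation error of $u$. With (4) and (7), this gives
$$\|w_2\|_2\le(\delta/\pi)^2\|w\|_2\le(\delta/\pi)^4\|\ddot u\|_2\le8(\delta/\pi)^4\sqrt T/\alpha .$$
Take $K=w_1\mu+w_2\mu_1$, so that $R=-w_2\mu_2$ and $K(0)=K(T)=0$. Lemma 3.2 yields
$$\|U_u-U_v\|\le12\sqrt T\,\|w_2\|_2\le T\delta^4/\alpha\le\epsilon/2 .\qquad∎$$

Without linearity, far less information is needed. The proof of the next statement is in Appendix C.

**Proposition 3.4.** *For $\alpha\ge2/T$, $T\ge1$ and $\epsilon\le1$, there is a set of at most $\exp\big(T(T/\epsilon)^{o(1)}\big)$ controls that contains an $\epsilon$-optimal control for every system. The $o(1)$ refers to $T/\epsilon\to\infty$.*

## 4 Lower bound at constant precision

The hard systems force the control to carry a wave packet past about $\alpha^{-1/2}$ sites during one unit of time, with a prescribed speed at each site. Both the speeds and the time window are chosen to defeat the given space. The following lemma, proved in Appendix A, supplies such systems.

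**Lemma 4.1.** *Let $0<\gamma\le1$. Let $g:\mathbb R^2\to[-1,1]$ be $1$-Lipschitz, with $g(t,y)=0$ for $t$ outside a unit interval $I\subset[0,T]$. There is a system on a separable Hilbert space, with $\|H_0\|,\|\mu\|\le2/\gamma$ and $\|O\|\le1$, such that for every control $u$,*
$$\Big|J_1(u)-\gamma\int_0^Tg(t,\theta_u(t))\,dt\Big|\le C\gamma^2 .$$

**Theorem 4.2.** *If $T\ge T_0$ and $\alpha\le1$, then $N_*(T,\alpha,\epsilon_0)\ge cT/\sqrt\alpha$.*

*Proof.* We will choose a small absolute constant $\gamma$ and put $\epsilon_0=\gamma^2$. By Lemma 2.1(a) and (c), it suffices to treat a space $\mathcal V$ that is $\epsilon_0$-universal for the systems of Lemma 4.1, with $T\ge1$ and $\alpha$ below a small constant. Let $N=\dim\mathcal V$.

*Choosing the window.* Sum the squared norms of an orthonormal basis of $\mathcal V$ over $\lfloor T\rfloor$ disjoint unit intervals. For one such interval $I=[t_0,t_0+1]$, the restriction map $A:\mathcal V\to L^2(I)$ satisfies
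$$\|A\|_{\rm HS}^2\le2N/T. \tag{9}$$
Let $f$ be a translate of a fixed smooth bump, supported in $I$, with $0\le f\le1$ and $f=1$ on the middle half $I'$ of $I$.

*Prescribing the speed.* Let $L\ge72$, and let $s:\mathbb R\to[1,2]$ be $1$-Lipschitz. Put $\bar s=s\,\mathbf 1_{[0,2L]}$ and
$$g_s(t,y)=-\frac{2f'(t)}L\int_0^y\bar s\;-\;f(t)^2s(y)^2 .$$
The supremum and the Lipschitz constant of $g_s$ are bounded by an absolute constant $C_0$. Apply Lemma 4.1 to $g_s/C_0$, with $L$ defined by $\alpha L^2=\gamma/C_0$. Write $x=u/L$ and $\theta=\theta_u$. Integration by parts gives
$$J(u)=-\frac\gamma{C_0}Q_s(u)+\mathcal O(\gamma^2),\qquad Q_s(u)=\int_0^T\big(x^2-2xf\bar s(\theta)+f^2s(\theta)^2\big)\,dt .$$

At each time, the integrand equals either $(x-fs(\theta))^2$ or $x^2+f^2s(\theta)^2$. Thus $Q_s(u)\ge\frac12\|x-fs(\theta)\|_2^2$. The solution of $\dot\theta=Lfs(\theta)$ with $\theta(0)=0$ stays in $[0,2L]$, so it has $Q_s=0$.

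Put $\beta=10^{-4}$. If $\gamma$ is small enough, universality provides $v\in\mathcal V$ such that $x=v/L$ and $\theta=\theta_v$ satisfy
$$\|x-fs(\theta)\|_2\le\beta,\qquad\text{and hence}\qquad\|x\|_2\le3. \tag{10}$$

*Different speeds need different pulses.* Let $m=\lfloor L/8\rfloor\ge L/9$. For each word $b$ of a Varshamov–Gilbert code, extended periodically, define
$$s_b(y)=1+\sum_{j\in\mathbb Z}b_j\,(1-|y-2j|)_+ .$$
These profiles have period $2m$. For two distinct profiles $s,s'$, we have $|s-s'|\le1$, and the integral of $(s-s')^2$ over a period is at least $m/6$.

Let $(x,\theta)$ and $(x',\theta')$ satisfy (10) for $s$ and $s'$. Across $I'$, $\theta$ increases by at least $L(\frac12-\beta)\ge2m$. A change of variables and Cauchy–Schwarz give
$$\frac1{54}\le\frac m{6L}\le\int_{I'}(s-s')^2(\theta)\,x\,dt\le3\,\|(s-s')(\theta)\|_{L^2(I')} .$$
By (10) and the triangle inequality,
$$\frac1{162}\le2\beta+\|x-x'\|_{L^2(I)}+\sup_I\operatorname{dist}(\theta-\theta',2m\mathbb Z). \tag{11}$$

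*Counting.* Let $0<\zeta\le\beta$. We partition $\{x\in\mathcal V:\|x\|_2\le3\}$ in three steps.

1. Locate $x|_I$ in an $L^2$ ball of radius $\zeta$. By (9) and Sudakov's inequality, there are $\exp(CN/(T\zeta^2))$ choices.
2. Within that ball, locate $\theta-\theta(t_0)=L\int_{t_0}^tx$ in a uniform ball of radius $\beta$ on $I$. The Birman–Solomyak bound gives $\exp(CL\zeta/\beta)$ choices.
3. Locate $\theta(t_0)$ modulo $2m$ in an interval of length $\beta$. There are at most $CL$ choices.

For two pulses in the same cell, the right side of (11) is at most $7\beta<1/162$. Distinct codewords therefore occupy distinct cells, and
$$\frac L{72}\le\frac m8\le\frac{CN}{T\zeta^2}+\frac{CL\zeta}\beta+\log(CL).$$
Choose $\zeta$ to be a small constant. When $\alpha$ is small, $L$ is large, and the inequality gives $N\ge cTL$. Since $L=\sqrt{\gamma/(C_0\alpha)}$, the theorem follows. ∎

## 5 Lower bound at high precision

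The factor $\log(1/\epsilon)$ requires systems whose optimum is known exactly. In Sections 5.1 and 5.2, assume $2/T\le\alpha\le1/12$ and put
$$\eta=(12\alpha)^{-1/2},\qquad S_\tau(t)=\eta\operatorname{sech}\eta(t-\tau),\qquad X_\tau(t)=-\eta\tanh\eta(t-\tau).$$
Then $1\le\eta\le\sqrt T$, and
$$\dot X_\tau=-S_\tau^2,\qquad \dot S_\tau=X_\tau S_\tau,\qquad X_\tau^2+S_\tau^2=\eta^2. \tag{12}$$

### 5.1 An exactly solvable objective

Fix $\tau$. For a control $u$, let the real functions $X,Y$ solve
$$\dot X=-uY,\qquad\dot Y=u(X+1)-Y,\qquad(X,Y)(0)=(X_\tau,S_\tau)(0). \tag{13}$$
Put $\Delta=(X,Y)(T)-(X_\tau,S_\tau)(T)$. Also let $\Psi(u)$ be the final state of a qubit with $H_0=T^{-1}|1\rangle\langle1|$, $\mu=-\sigma_y/2$ and initial state $|0\rangle$. This qubit records when the pulse arrives.

**Lemma 5.1.** *There is a system on a separable Hilbert space such that, for all $u$,*
$$J(S_\tau)-J(u)\ge\alpha\|u-Y\|_2^2+\frac\alpha2|\Delta|^2+\frac14\|\Psi(u)-\Psi(S_\tau)\|^2. \tag{14}$$
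*In particular, $S_\tau$ is its unique maximizer.*

*Proof.* For complex $z$, let $W_z(u)$ be the time-$T$ propagator of
$$\dot\xi=\begin{pmatrix}0&-u\\u&-z\end{pmatrix}\xi. \tag{15}$$
It is entire in $z$, and it is a contraction when $\operatorname{Re}z\ge0$. For $z=ip$, equation (15) is (1) with $H_0=p|1\rangle\langle1|$ and $\mu=-\sigma_y$. For $z=1$, it is (13) with $\xi=(X+1,Y)^\top$.

By (12), $\xi_z(t)=(X_\tau(t)+z,\ S_\tau(t))^\top$ solves (15) when $u=S_\tau$. Define
$$q_u(z)=\xi_{-z}(T)^\top\big(\xi_z(T)-W_z(u)\,\xi_z(0)\big).$$
This function is entire, vanishes identically for $u=S_\tau$, and is bounded by $2(\eta+|z|)^2$ in the right half-plane. On the imaginary axis,
$$q_u(ip)=(\eta^2+p^2)\,(1-a_u(p)),$$
where $a_u(p)$ is a matrix element of the unitary $W_{ip}(u)$ between unit vectors independent of $u$. Thus $\operatorname{Re}q_u(ip)\ge0$.

*Completing the square at $z=1$.* Equation (13) gives
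$$\frac d{dt}\,\frac{(X-1)^2+Y^2}2=u^2-(u-Y)^2 .$$
Integrate this for $u$ and for $S_\tau$, and subtract. With $P=\xi_{-1}(T)$, we obtain
$$\|u\|_2^2-\|S_\tau\|_2^2=\|u-Y\|_2^2+\tfrac12|P+\Delta|^2-\tfrac12|P|^2 .$$
Since $q_u(1)=-P\cdot\Delta$, it follows that
$$q_u(1)+\|u\|_2^2-\|S_\tau\|_2^2=\|u-Y\|_2^2+\tfrac12|\Delta|^2. \tag{16}$$

*Passing to bounded detunings.* The value $z=1$ describes a decaying atom, which is not a system in our sense. To replace it, consider on the right half-plane the function
$$\Phi(z)=\Big(\frac{1+\sqrt2}{z+\sqrt{1+z^2}}\Big)^2 .$$
It satisfies $\Phi(1)=1$ and $|\Phi(z)|\le6\min\{1,|z|^{-2}\}$. Its boundary values $\Phi(ip)$ are real and negative for $|p|\ge1$.

Apply the Poisson formula to the bounded holomorphic function $q_u\Phi$. The range $|p|\ge1$ contributes a nonpositive real part, so
$$q_u(1)\le\Lambda(u):=\operatorname{Re}\int_{-1}^1q_u(ip)\,\Phi(ip)\,\frac{dp}{\pi(1+p^2)}. \tag{17}$$
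Up to an additive constant, $-\alpha\Lambda(u)$ equals $\operatorname{Re}\int_{-1}^1a_u\,d\nu$ for a measure with $\|\nu\|\le\alpha\cdot2\eta^2\cdot6\cdot\frac12=\frac12$. Lemma 2.1(b) therefore gives a system with
$$J_1(u)=\text{const}-\alpha\Lambda(u)+\tfrac12\operatorname{Re}\langle\Psi(S_\tau)|\Psi(u)\rangle .$$
Since $\Lambda(S_\tau)=0$, (16) and (17) prove (14).

A maximizer must have $u=Y$. Then (13) reduces to the differential equations in (12), so $u=S_\tau$. ∎

### 5.2 Nearly optimal controls

The next lemma is proved in Appendix B.

**Lemma 5.2.** *There are constants $C_1,C_2$ with the following property. Let $T\ge T_0$, $\tau\in[T/4,3T/4]$ and $\epsilon\le T^{-C_2}$. Every $\epsilon$-optimal control $u$ for the system of Lemma 5.1 satisfies*
$$\min_\pm\|S_\tau\pm u\|_2\le T^{C_1}\epsilon^{1/4}.$$

### 5.3 Proof of the lower bound

**Theorem 5.3.** *If $T\ge T_0$, $2/T\le\alpha\le1$ and $\epsilon\le T^{-C}$, then $N_*(T,\alpha,\epsilon)\ge c\,T\alpha^{-1/2}\log(1/\epsilon)$.*

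*Proof.* By Lemma 2.1(c), we may assume $\alpha\le1/12$. Let $\mathcal V$ be $\epsilon$-universal, of dimension $N$. Lemmas 2.1(a) and 5.2 give
$$\operatorname{dist}(S_\tau,\mathcal V)\le\zeta:=T^{C_1}\epsilon^{1/4}\qquad\text{for all }\tau\in[T/4,3T/4].$$

Consider the first $N+1$ Dirichlet sine functions of $[T/4,3T/4]$, extended by zero. Their span contains a unit vector $f$ orthogonal to $\mathcal V$. Thus
$$\iint f(t)\,S_0(t-\tau)\,f(\tau)\,dt\,d\tau\le\zeta\|f\|_1\le\zeta\sqrt T .$$

On the other hand, $\|f'\|_2\le B:=2\pi(N+1)/T$. At least three quarters of the Fourier mass of $f$ therefore lies in $[-2B,2B]$. The Fourier transform of $S_0$ is the positive function $\pi\operatorname{sech}(\pi\omega/2\eta)$. By Plancherel's theorem, the double integral is at least $\frac{3\pi}4\operatorname{sech}(\pi B/\eta)\ge e^{-\pi B/\eta}$. Hence
$$N+1\ge\frac{\eta T}{2\pi^2}\Big(\frac14\log\frac1\epsilon-\big(C_1+\tfrac12\big)\log T\Big),$$
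which proves the claim. ∎

This completes the proof of Theorem 1.2.

**Remark 5.4.** Theorem 5.3 already holds for sparse systems, as in [1], on $\mathcal O(\log(T/\epsilon))$ qubits. The amplitude $a_u(p)$ is $\mathcal O(T)$-Lipschitz in $p$, uniformly in $u$. Moving $\nu$ to a grid of spacing $\epsilon/T$ therefore changes $J$ by $\mathcal O(\epsilon)$. The resulting $H_0$, $\mu$ and $O$ are block diagonal with blocks of size three. We do not claim sparsity for the systems of Section 4.

## 6 A one-qubit example

We show that the strip in Theorem 3.1 is asymptotically optimal. Let $\alpha\le1/16$, $H_0=\sigma_z$ and $\mu=\sigma_x$. Put
$$u(t)=\omega\operatorname{sech}\omega(t-T/2),\qquad\omega=2\sqrt{1/\alpha-1}.$$
For $M=\boldsymbol m\cdot\boldsymbol\sigma$, equations (5) read
$$\dot m_x=-2m_y,\qquad\dot m_y=2(m_x+um_z),\qquad\dot m_z=-2um_y,\qquad m_x=\alpha u .$$
We have $\dot u^2=\omega^2u^2-u^4$ and $\ddot u=\omega^2u-2u^3$. It follows that
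$$\boldsymbol m=(\alpha u,\ -\alpha\dot u/2,\ \alpha u^2/2-1)$$
is a unit vector and solves these equations.

Choose orthonormal vectors $\boldsymbol a,\boldsymbol b$ with $\boldsymbol b\times\boldsymbol a=\boldsymbol m(0)$. Let $\psi_0$ have Bloch vector $\boldsymbol a$, and set $O=U_u(\boldsymbol b\cdot\boldsymbol\sigma)U_u^\dagger$. Then $M(0)=\boldsymbol m(0)\cdot\boldsymbol\sigma$, so $u$ is stationary. Moreover, $J_1(u)=0$ and $J(u)\ge-2\alpha\omega\ge-1$.

This control has a pole at distance $\pi/(2\omega)$ from the real axis, and $\omega/\Omega\to1$ as $\alpha\to0$.

## References

[1] X. Li and C. Wang. Efficient quantum algorithms for quantum optimal control. *ICML*, 2023. arXiv:2304.02613.

[2] N. Khaneja, T. Reiss, C. Kehlet, T. Schulte-Herbrüggen and S. J. Glaser. Optimal control of coupled spin dynamics: design of NMR pulse sequences by gradient ascent algorithms. *J. Magn. Reson.* 172, 2005.

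[3] T. Caneva, T. Calarco and S. Montangero. Chopped random-basis quantum optimization. *Phys. Rev. A* 84, 022326, 2011.

[4] S. Lloyd and S. Montangero. Information theoretical analysis of quantum optimal control. *Phys. Rev. Lett.* 113, 010502, 2014.

[5] M. M. Müller, S. Gherardini, T. Calarco, S. Montangero and F. Caruso. Information theoretical limits for quantum optimal control solutions: error scaling of noisy channels. arXiv:2006.16113.

[6] M. M. Müller, T. Calarco and F. Motzoi. Quantum control. arXiv:2611.16117.

[7] A. Zuyev, L. Feng and P. Benner. Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems. arXiv:2403.06029.

[8] W. W. Hager, H. Hou and A. V. Rao. Convergence rate for a Gauss collocation method applied to unconstrained optimal control. *J. Optim. Theory Appl.* 169, 2016.

[9] D. D'Alessandro and M. Dahleh. Optimal control of two-level quantum systems. *IEEE Trans. Automat. Control* 46, 2001.

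[10] R. E. O'Malley and A. Jameson. Singular perturbations and singular arcs, Part I. *IEEE Trans. Automat. Control* 20, 1975.

[11] S. L. McCall and E. L. Hahn. Self-induced transparency. *Phys. Rev.* 183, 1969.

[12] C. L. Epstein. Minimum energy pulse synthesis via the inverse scattering transform. *J. Magn. Reson.* 167, 2004.

[13] E. B. Bogomol'nyi. The stability of classical solutions. *Sov. J. Nucl. Phys.* 24, 1976.

[14] D. Burgarth, P. Facchi, G. Gramegna and K. Yuasa. One bound to rule them all: from adiabatic to Zeno. *Quantum* 6, 737, 2022.

[15] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[16] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*, Chapter 3. Springer, 1991.

[17] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

[18] P. Massart. *Concentration Inequalities and Model Selection*, Chapter 4. Springer, 2007.

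## A Proof of Lemma 4.1

Put $R=1/\gamma$. Fix a normalized Schwartz function $\varphi_1$ on $\mathbb R^2$ with Fourier support in $[-\frac15,\frac15]^2$. Define
$$\varphi(x,y)=R\,\varphi_1(Rx,Ry),\qquad F=g*|\varphi|^2 .$$
Let $P_x,P_y$ be the momentum operators on $L^2(\mathbb R^2)$, and let $\chi$ clip its argument to $[-R,R]$. On $\mathbb C^2\otimes L^2(\mathbb R^2)$, take
$$H_0=\chi(P_x)+\gamma|1\rangle\langle1|\otimes F,\qquad\mu=-\chi(P_y),\qquad O=-\sigma_y,\qquad\psi_0=|+\rangle\otimes\varphi .$$
The norm bounds hold because $|F|\le1$.

Pass to the interaction picture of the free evolution $e^{-i(t\chi(P_x)+\theta_u(t)\chi(P_y))}$. Let $\widetilde F(t)$ be the image of $F$, and let $\widetilde U$ be the time-$T$ propagator generated by $\gamma\widetilde F(t)$. Then $J_1(u)=\operatorname{Re}\,i\langle\varphi|\widetilde U|\varphi\rangle$. Two applications of Duhamel's formula give
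$$\Big|J_1(u)-\gamma\int_0^T\langle\varphi|\widetilde F(t)|\varphi\rangle\,dt\Big|\le\gamma^2\iint_{s<t}\|\widetilde F(t)\widetilde F(s)\varphi\|\,ds\,dt. \tag{18}$$

Write $F_t(x,y)=F(x+t,y+\theta_u(t))$. The Fourier support of $F$ lies in $[-2R/5,2R/5]^2$. Hence $\varphi$, $F_s\varphi$ and $F_tF_s\varphi$ have Fourier support in $[-R,R]^2$, where the free evolution is an exact translation. Consequently,
$$\widetilde F(s)\varphi=F_s\varphi,\qquad\widetilde F(t)\widetilde F(s)\varphi=F_tF_s\varphi .$$

Let $I=[t_0,t_0+1]$. Uniformly in $R\ge1$, we have $|F(x,y)|\le C(1+|x-t_0|)^{-2}$. Thus $|F_t(x,y)|\le C(1+|x|)^2(1+|t-t_0|)^{-2}$, and
$$\|F_tF_s\varphi\|\le C(1+|t-t_0|)^{-2}(1+|s-t_0|)^{-2}.$$
The right side of (18) is therefore at most $C\gamma^2$, for every $u$.

Finally, $\langle\varphi|F_t|\varphi\rangle=\mathbb E\,g\big((t,\theta_u(t))+Z\big)$, where $Z$ is the difference of two independent samples from $|\varphi|^2$. For fixed $Z$, the shift changes $g(t,\theta_u(t))$ by at most $|Z|$, and only on a set of times of measure at most $2$. Since $\mathbb E|Z|\le C\gamma$, the lemma follows. ∎

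## B Proof of Lemma 5.2

Write $a\preceq b$ if $a\le T^Cb$ for an absolute constant $C$. We choose $C_2$ so large that each quantity shown below to be $\preceq\epsilon^{1/4}$ is smaller than $T^{-3}$.

Put $r=u-Y$. By (14),
$$\|r\|_2,\quad|\Delta|,\quad\|\Psi(u)-\Psi(S_\tau)\|\ \preceq\ \epsilon^{1/2}.$$
Contractivity of (15) at $z=1$ gives $|X|,|Y|\le\eta+2$.

*The shape of the pulse.* Equation (13) gives $\frac d{dt}(X^2+Y^2)=2rY$. Hence $\|X^2+Y^2-\eta^2\|_\infty\preceq\epsilon^{1/2}$, and
$$\dot X=-Y^2-rY=X^2-\eta^2+e,\qquad\|e\|_1\preceq\epsilon^{1/2}.$$
Since $X(0)>0>X(T)$, there is $\tau'\in(0,T)$ with $X(\tau')=0$. The difference $D=X-X_{\tau'}$ satisfies
$$\dot D=2X_{\tau'}D+D^2+e,\qquad D(\tau')=0 .$$

The function $X_{\tau'}$ is negative to the right of $\tau'$ and positive to its left. The linear term therefore damps $D$ as we move away from $\tau'$ in either direction, so
$$|D(t)|\le\|e\|_1+\Big|\int_{\tau'}^tD^2\Big| .$$
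As $4T\|e\|_1<1$, a continuity argument gives $\|D\|_\infty\le2\|e\|_1$. It follows that $\|Y^2-S_{\tau'}^2\|_\infty\preceq\epsilon^{1/2}$, and so
$$\zeta:=\big\||Y|-S_{\tau'}\big\|_\infty\preceq\epsilon^{1/4}.$$
The set $\{S_{\tau'}>\zeta\}$ is an interval on which $Y$ has constant sign. Outside it, $|Y|\le2\zeta$. Thus, for one choice of sign,
$$\|{\pm u}-S_{\tau'}\|_2\preceq\epsilon^{1/4}. \tag{19}$$

*The position of the pulse.* At the endpoints $t\in\{0,T\}$,
$$S_\tau(t)\le2\eta e^{-\eta T/4},\qquad S_{\tau'}(t)\le S_\tau(t)+|\Delta|+\zeta .$$
By monotonicity, $S_s(0),S_s(T)\le T^{-2}$ for every $s$ between $\tau$ and $\tau'$.

Let $\mathcal U(t,t')$ be the propagator of the recording qubit under the pulse $S_0$ on the whole line. Then $\Psi(S_s)=\mathcal U(T-s,-s)|0\rangle$. Put $b(s)=\langle1|\Psi(S_s)\rangle$. Differentiating in $s$ and using $H_0|0\rangle=0$ gives
$$|b'(s)-ib(s)/T|\le\tfrac12\big(S_s(0)+S_s(T)\big)\le T^{-2}.$$
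Therefore
$$\big|b(\tau')-e^{i(\tau'-\tau)/T}b(\tau)\big|\le|\tau'-\tau|\,T^{-2}. \tag{20}$$

In the interaction picture centered at $\tau$, the coupling operator differs from $\mu$ by at most $|t-\tau|/T$. Since $\int_{\mathbb R}S_\tau=\pi$, for large $T$ we get
$$|b(\tau)|\ge\sin\Big(\frac12\int_0^TS_\tau\Big)-\frac1T\int_0^T|t-\tau|\,S_\tau\,dt\ge\frac12 .$$

Replacing $u$ by $-u$ reverses the sign of $\langle1|\Psi(u)\rangle$. So (3), (19) and the bound on $\|\Psi(u)-\Psi(S_\tau)\|$ give $|{\pm b(\tau')}-b(\tau)|\preceq\epsilon^{1/4}$. For either sign, $|{\pm e^{ix}}-1|\ge|x|/2$ when $|x|\le1$. Together with (20), this yields
$$|\tau'-\tau|\Big(\frac1{4T}-\frac1{T^2}\Big)\preceq\epsilon^{1/4}.$$
Finally, $\|S_{\tau'}-S_\tau\|_2\le\eta^2\sqrt T\,|\tau'-\tau|$. Combining this with (19) proves the lemma. ∎

## C Proof of Proposition 3.4

By (4), it suffices to consider controls with $\int_0^T(1+|u|)\le2T$. For each such control, split $[0,T]$ into $\lceil2T\rceil$ consecutive intervals, on each of which this integral is at most one.

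On each interval, expand the propagator in words in $-iH_0$ and $i\mu$. The coefficients are iterated integrals that lie in $[-1,1]$ and do not depend on the system. Words longer than $r$ contribute at most $2/(r+1)!$ in norm. This is below $\epsilon/(100T)$ for some $r=o(\log(T/\epsilon))$.

Round each remaining coefficient to a multiple of $\epsilon/(100\cdot2^{r+1}T)$, and group the controls by their rounded data. The data occupy
$$\mathcal O\big(T\,2^r(r+\log(T/\epsilon))\big)=T(T/\epsilon)^{o(1)}$$
bits. For every system, two controls in the same group have propagators within $\lceil2T\rceil\cdot3\epsilon/(100T)\le\epsilon/4$ of each other.

From each group, select a control whose penalty is within $\epsilon/2$ of the infimum over the group. By (3), the control selected from the group of a maximizer is $\epsilon$-optimal. ∎
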